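# INEXACT NEWTON METHODS AT SINGULAR ROOTS: FORCING THRESHOLDS AND A CONVERSE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact Newton method for $F(x)=0$ in $R^n$ accepts any step with

$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|,\qquad x_{k+1}=x_k+s_k .$$

Dembo, Eisenstat and Steihaug proved that, near a root with nonsingular Jacobian, any bound $\eta_k\le\eta<1$ guarantees linear convergence. We drop the nonsingularity assumption. For $n\ge2$ and every $F$ with a homogeneous leading term at the root, we determine exactly which bounds $\eta$ guarantee uniform linear convergence from a full neighborhood, and at what rate. We then prove a converse. If $n\ge3$ and $F$ is smooth with a nonzero Taylor series, then, in any norm, local convergence for every $\eta<1$ holds *if and only if* the Jacobian at the root is nonsingular. This is false for $n=2$. Finally, for $n\ge3$, Euclidean residuals and a Jacobian that is only Hölder continuous, we show that contraction of the error for a single $\eta$ close to one already forces nonsingularity. How close depends only on the Hölder exponent.

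## 1. Introduction

We study the equation

$$F(x)=0,\tag{1.1}$$

where $n\ge2$ and the mapping $F:R^n\to R^n$ satisfies two conditions:

(1) $F(x^*)=0$, and $F$ is continuous near $x^*$.

(2) $F$ is continuously differentiable near $x^*$, except possibly at $x^*$ itself.

Fix a norm $\|\cdot\|$, arbitrary unless stated otherwise, and write $|\cdot|$ for the Euclidean norm. We call $x\to z$ an *$\eta$-step* for $F$ if

$$\|F(x)+F'(x)(z-x)\|\le\eta\|F(x)\|.\tag{1.2}$$

By convention the only step from $x^*$ is to $x^*$. An *$\eta$-sequence* is a finite or infinite chain $x_0\to x_1\to\cdots$ of $\eta$-steps. These are the sequences that can be produced by inexact Newton methods with forcing terms $\eta_k\le\eta$.

For $0<\eta<1$ we distinguish three properties. Each includes the requirement that an $\eta$-step exist from every point near $x^*$.

**(C$_\eta$)** For every $\delta>0$ there is an $\varepsilon>0$ such that every $\eta$-sequence with $\|x_0-x^*\|\le\varepsilon$ stays within $\delta$ of $x^*$ and, if infinite, converges to $x^*$.

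**(L$_\eta$)** There are constants $C$ and $t<1$ such that every $\eta$-sequence starting near $x^*$ satisfies $\|x_k-x^*\|\le Ct^k\|x_0-x^*\|$.

**(Q$_\eta$)** There are a norm $\|\cdot\|_*$ and a $t<1$ such that every $\eta$-step $x\to z$ from a point near $x^*$ satisfies $\|z-x^*\|_*\le t\|x-x^*\|_*$.

Clearly (Q$_\eta$) $\Rightarrow$ (L$_\eta$) $\Rightarrow$ (C$_\eta$). The basic result on these methods is due to Dembo, Eisenstat and Steihaug [1, Theorem 2.3]. It states that if $F'$ is continuous at $x^*$ and $F'(x^*)$ is nonsingular, then (Q$_\eta$) holds for every $\eta<1$, with any $t\in(\eta,1)$ and $\|y\|_*=\|F'(x^*)y\|$.

That theorem has been given affine invariant forms [15], [9] and explicit radii [3], and has been extended to nonsmooth [8] and generalized [2] equations. All of these results assume nonsingularity or a regularity condition in its place. At singular roots, the results of [4], [6], [5] give sufficient conditions for convergence from cones or starlike domains, with exact or increasingly accurate steps. Two questions remain. Which constant forcing terms are admissible at a singular root? And can all $\eta<1$ be admissible there?

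In § 2 we answer the first question for mappings with a homogeneous leading term, obtaining a necessary and sufficient condition for (L$_\eta$) that contains the theorem of [1]. In § 3 we prove our main result: for smooth mappings with nonzero Taylor series and $n\ge3$, the answer to the second question is no. In § 4 we give a quantitative converse that needs only (1) and (2), for $n\ge 3$ and Euclidean residuals. Explicit thresholds are computed in § 5, and the appendix shows the limits of the converses. In all proofs we take $x^*=0$.

## 2. Local convergence without nonsingularity

In this section we show that linear convergence is decided by the leading term of $F$ alone.

DEFINITION. Let $H:R^n\to R^n$ be continuously differentiable off the origin, not identically zero, and positively homogeneous of real degree $m\ge1$. We call $H$ a *leading form* of $F$ if there are numbers $\gamma(\varepsilon)>0$ such that the mappings

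$$F_\varepsilon(x)\equiv F(x^*+\varepsilon x)/\gamma(\varepsilon)$$

satisfy $F_\varepsilon\to H$ and $F_\varepsilon'\to H'$ as $\varepsilon\to0$, uniformly on compact subsets of $R^n\setminus\{0\}$. We call $H$ *nondegenerate* if $H'(x)$ is nonsingular for all $x\ne0$.

For smooth $F$, the first nonzero Taylor term is a leading form. So is $H(x)=F'(x^*)x$ whenever $F'$ is continuous and nonzero at $x^*$.

Let $H$ be nondegenerate. By Euler's identity $H'(x)x=mH(x)$, it vanishes only at the origin, and its $\eta$-steps are

$$z=\Big(1-\frac1m\Big)x+\|H(x)\|\,H'(x)^{-1}u,\qquad\|u\|\le\eta.\tag{2.1}$$

The right side is homogeneous of degree one in $x$, and is continuous in $(x,u)$ when set equal to zero at $x=0$. For $\eta\ge0$, let $\Gamma_k(\eta)$ be the maximum of $\|x_k\|$ over the $\eta$-sequences for $H$ with $\|x_0\|=1$. Since $\Gamma_{j+k}\le\Gamma_j\Gamma_k$, we may define

$$\rho(\eta)\equiv\lim_{k\to\infty}\Gamma_k(\eta)^{1/k}=\inf_{k\ge1}\Gamma_k(\eta)^{1/k},\qquad \eta^*(H)\equiv\sup\{\eta:\rho(\eta)<1\}.$$

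LEMMA 2.1. *Each $\Gamma_k$ is continuous, and $\rho$ is nondecreasing and right continuous. Moreover $0<\eta^*\le1$, $\rho(\eta)<1$ exactly when $\eta<\eta^*$, and $\rho(\eta)>1$ when $\eta>\eta^*$.*

*Proof.* Put $u=\eta u'$ in (2.1). Then $\Gamma_k$ is the maximum of a jointly continuous function over a fixed compact set, so it is continuous. It is also nondecreasing. Hence $\rho$ is nondecreasing and upper semicontinuous, and therefore right continuous. We have $\rho(0)=1-1/m<1$, and $\rho(1)\ge1$ because $x\to x$ is a $1$-step. This proves everything but the last claim.

If $x\to z$ has residual $r=H(x)+H'(x)(z-x)$, then $x\to\lambda z$ has residual $\lambda r+(\lambda-1)(m-1)H(x)$. Replacing $x_k$ by $\lambda^kx_k$ therefore gives, for $\lambda>1$,

$$\rho\big(\lambda\eta^*+(\lambda-1)(m-1)\big)\ge\lambda\rho(\eta^*)>1.$$

The argument on the left takes every value above $\eta^*$. Q.E.D.

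LEMMA 2.2. *Let $F$ have the nondegenerate leading form $H$, let $x^*=0$, and let $0\le\eta<\eta'$. There is a $\delta>0$ such that, if $0<\|x\|\le\delta$, then $F'(x)$ is nonsingular and every $\eta$-step from $x$ for either of $F$, $H$ is an $\eta'$-step for the other.*

*Proof.* With $\varepsilon=\|x\|$, the step $x\to z$ for $F$ has the same relative residual as $x/\varepsilon\to z/\varepsilon$ for $F_\varepsilon$. On the unit sphere, $F_\varepsilon\to H$ and $F_\varepsilon'\to H'$ uniformly, $\|H\|$ is bounded away from zero, and $\|H'^{-1}\|$ is bounded. Thus, for small $\varepsilon$, $F_\varepsilon'$ is nonsingular there, and the $\eta$-steps from the sphere for $F_\varepsilon$ and for $H$ have uniformly bounded length. The two relative residuals of such a step then differ by $o(1)$, uniformly. Q.E.D.

LEMMA 2.3. *Assume (C$_\eta$) for some $\eta$, and let $x^*=0$. For all small $\delta>0$, $F(x)\ne0$ and $F'(x)$ is nonsingular when $0<|x|\le\delta$. Put*

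$$\beta=\min_{|x|=\delta}|F(x)|,\qquad X=\{x:0<|x|<\delta,\ |F(x)|<\beta\}.$$

*Then $X$ is connected, and $F:X\to\{y:0<|y|<\beta\}$ is a covering with finitely many sheets. It is a diffeomorphism if $n\ge3$. Every ray from the origin meets every level set of $|F|$ in $X$.*

*Proof.* Another root near $0$ would give a constant $\eta$-sequence. A singular $F'(x)$ would allow either no step or arbitrarily long ones. Both contradict (C$_\eta$).

It follows that $F$ is a proper local diffeomorphism from $X$ to the punctured ball, hence a finite covering. Each component of $X$ covers the punctured ball, so it contains points with $F(x)\to0$. By compactness these tend to $0$. Thus every component meets a small punctured ball about $0$, which is connected and lies in $X$. So $X$ is connected. For $n\ge3$ the base is simply connected, and there is only one sheet. The last claim follows from the intermediate value theorem. Q.E.D.

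THEOREM 2.4. *Let $F$ have the leading form $H$, and let $0<\eta<1$.*

(a) *Property (L$_\eta$) holds if and only if $H$ is nondegenerate and $\eta<\eta^*(H)$.*

(b) *In that case the infimum of the possible rates $t$ is $\rho(\eta)$. For each $t\in(\rho(\eta),1)$ there is a positively homogeneous function $V$, with $\|y\|\le V(y)\le C\|y\|$, such that every $\eta$-sequence starting near $x^*$ satisfies*

$$V(x_{k+1}-x^*)\le t\,V(x_k-x^*).\tag{2.2}$$

(c) *If $H$ is nondegenerate and $\eta>\eta^*(H)$, then even (C$_\eta$) fails.*

*Proof.* Let $H$ be nondegenerate and $\rho(\eta)<t<1$. Choose $\eta'>\eta$ with $\rho(\eta')<t$. Let $V(x)$ be the supremum of $t^{-k}\|x_k\|$ over all $k\ge0$ and all $\eta'$-sequences for $H$ with $x_0=x$. Then $\|x\|\le V(x)\le C\|x\|$, where $C=\sup_kt^{-k}\Gamma_k(\eta')<\infty$, and $V(z)\le tV(x)$ for every $\eta'$-step for $H$. Take $\delta$ from Lemma 2.2. By induction, an $\eta$-sequence for $F$ with $\|x_0\|\le\delta/C$ stays in the $\delta$-ball and satisfies (2.2). This gives (L$_\eta$) with rate $t$.

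Conversely, assume (L$_\eta$) with constants $C$ and $t$. The two steps from $x$ with residuals $\pm r$, where $\|r\|=\eta\|F(x)\|$, end at points that differ by $2F'(x)^{-1}r$. Both points have norm at most $C\|x\|$. Hence there is a $K$ such that, for small $\delta$ in Lemma 2.3,

$$|F(x)|\,|h|\le K|x|\,|F'(x)h|\qquad\text{for }x\in X,\ h\in R^n.\tag{2.3}$$

Along a curve in $X$ with image $y=F(x)$, this says that $|\dot x|/|x|\le K|\dot y|/|y|$. Let the covering have $j$ sheets. A level set of $|F|$ in $X$ is a copy of a sphere or, if $n=2$, a connected $j$-fold cover of a circle. Any two of its points are thus joined by a curve with $\int|\dot y|/|y|\le\pi j$. So $|x|$ varies on a level set by a factor of at most $\Lambda=e^{K\pi j}$.

Choose $w$ with $|w|=1$ and $H(w)\neq0$, and let $|v|=1$. For small $\varepsilon$, the level set through $\varepsilon w$ contains a point $\varepsilon\lambda_\varepsilon v$ with $\Lambda^{-1}\le\lambda_\varepsilon\le\Lambda$. Passing to a subsequential limit in $|F_\varepsilon(\lambda_\varepsilon v)|=|F_\varepsilon(w)|$ shows that $H(v)\ne0$. The limit of (2.3) at $x=\varepsilon v$ is $|H(v)|\,|h|\le K|H'(v)h|$. Therefore $H$ is nondegenerate.

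If $\eta''<\eta$, then by Lemma 2.2 a small multiple of any finite $\eta''$-sequence for $H$ is an $\eta$-sequence for $F$. Thus $\Gamma_k(\eta'')\le Ct^k$, and by continuity $\Gamma_k(\eta)\le Ct^k$. So $\rho(\eta)\le t<1$, which completes (a) and (b).

For (c), take $\eta^*<\eta''<\eta$ and the corresponding $\delta$ of Lemma 2.2. Since $\rho(\eta'')>1$, there are $\eta''$-sequences for $H$ that start arbitrarily near $0$ and leave the $\delta$-ball. Up to and including the first exit, they are $\eta$-sequences for $F$. Q.E.D.

If $H$ is linear and nonsingular, its $\eta$-steps are those with $\|Hz\|\le\eta\|Hx\|$. Then $\rho(\eta)=\eta$ and $\eta^*=1$, and Lemma 2.2 gives (Q$_\eta$) with $\|y\|_*=\|Hy\|$ and any $t\in(\eta,1)$. This recovers [1, Theorem 2.3].

The ratio $\rho(0)=1-1/m$ for exact steps is familiar from Griewank [4]. The constructions of $\rho$ and $V$ go back to the joint spectral radius of Rota and Strang [11]. For their counterparts for homogeneous difference inclusions, see Tuna and Teel [13] and Shen and Hu [12].

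## 3. Necessity of nonsingularity

Theorem 2.4 leaves open whether a singular root can tolerate every $\eta<1$. In this section we exclude this for smooth mappings with nonzero Taylor series when $n\ge3$, even if no rate of convergence is required.

Let $H$ be a nonzero homogeneous polynomial mapping of degree $m\ge1$. Call $x\to z$ a *strict step* if

$$\|H(x)+H'(x)(z-x)\|<\|H(x)\|.$$

By a *component* we mean a connected component of $\{x:H(x)\ne0\}$. The components are open cones. There are finitely many, because the complement of a real algebraic set has finitely many components (Whitney [14]).

LEMMA 3.1. *If $x$ and $z$ lie in the same component and $\|H(z)\|<\|H(x)\|$, then a finite chain of strict steps leads from $x$ to $z$.*

*Proof.* Join $x$ to $z$ by a polygonal path in the component. Rescaling its points along their rays gives a Lipschitz path $c(s)$, $0\le s\le1$, with the same ends and with $\|H(c(s))\|=\|H(x)\|-as$, where $a=\|H(x)\|-\|H(z)\|>0$. Uniformly in $s$,

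$$\|H(c(s))+H'(c(s))[c(s+h)-c(s)]\|\le\|H(c(s+h))\|+O(h^2)=\|H(c(s))\|-ah+O(h^2).$$

A fine partition of $[0,1]$ therefore gives the chain. Q.E.D.

LEMMA 3.2. *Let $n\ge3$, and let $\Omega$ be a component on which $H'$ is nonsingular. Suppose that no strict step from a point of $\Omega$ increases $\|H\|$. Then $\Omega=R^n\setminus\{0\}$, and $H$ is a diffeomorphism of this set onto itself.*

*Proof.* Let $x\in\Omega$ be such that $y=H(x)$ has norm one, and put

$$P_x(u)=H\big(x+H'(x)^{-1}(u-y)\big).$$

If $\|u\|<1$, the argument of $H$ is the end of a strict step from $x$, with residual $u$. So $P_x$ is a polynomial mapping of degree at most $m$ that is bounded by one on the unit ball. All norms on the space of such mappings are equivalent. Hence the second derivatives of $P_x$ are bounded on $\|u\|\le2$, independently of $x$.

Now $P_x(y)=y$ and $P_x'(y)=I$. The inverse function theorem and homogeneity thus give an $r\in(0,1)$ with the following property. For every $x\in\Omega$, $H$ has a continuous right inverse on the open ball of radius $r\|H(x)\|$ about $H(x)$, taking $H(x)$ to $x$. The values of this inverse lie in $\Omega$, since the ball is connected and omits $0$.

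For any $y\neq0$, consider the open ball of radius $r\|y\|/4$ about $y$. It lies in the domain of the inverse attached to each $x\in\Omega$ whose image is in it, and so it is evenly covered. Thus $H:\Omega\to R^n\setminus\{0\}$ is a covering, and since $n\ge3$ it is a diffeomorphism. In particular $\{x\in\Omega:\|H(x)\|=1\}$ is compact. The cone $\Omega$ generated by this set is then both open and closed in $R^n\setminus\{0\}$. Q.E.D.

The next lemma is what allows the norm to be arbitrary.

LEMMA 3.3. *Let $0<\alpha<1$. There is no odd function $\varphi:R^n\to R$, continuously differentiable off the origin and positively homogeneous of degree $\alpha$, such that $\max_{\|y\|=1}\varphi(y)=1$ and*

$$(1-\alpha)|\varphi(y)|+\|y\|\,\|\varphi'(y)\|\le\|y\|^\alpha\qquad\text{for }y\ne0.\tag{3.1}$$

*Here $\|\varphi'(y)\|$ is the dual norm.*

*Proof.* Suppose there is. Choose $e$ with $\|e\|=\varphi(e)=1$, and $v\ne0$ with $\varphi'(e)v=0$. Since $\varphi'(e)e=\alpha$, the vectors $e$ and $v$ are independent. For real $s$ define

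$$\nu(s)=\|se+v\|,\qquad f(s)=\varphi(se+v),\qquad g(s)=\nu(s)^{1-\alpha}f(s).$$

These functions are locally Lipschitz, and $|\nu'|\le1$. By (3.1), $\nu f'\le\nu^\alpha-(1-\alpha)|f|$. Hence, almost everywhere,

$$g'=\nu^{-\alpha}[\nu f'+(1-\alpha)\nu'f]\le1-(1-\alpha)\nu^{-\alpha}(|f|-\nu'f)\le1.\tag{3.2}$$

By oddness and the choice of $v$,

$$f(\pm s)=\pm s^\alpha\varphi(e\pm v/s)=\pm s^\alpha\big(1+o(1/s)\big)\qquad\text{as }s\to+\infty.\tag{3.3}$$

Since $|f|\le\nu^\alpha$, we have $|g|\ge|f|^{1/\alpha}$. Therefore $g(s)\ge s+o(1)$ and $g(-s)\le-s+o(1)$ as $s\to+\infty$. But $g(s)-s$ is nonincreasing by (3.2), so $g(s)=s$ for all $s$.

Equality must then hold throughout (3.2). For $s>0$ we have $f(s)>0$, so $\nu'=1$ almost everywhere there, and $\nu(s)=s+\|v\|$. Using (3.3) again,

$$s=g(s)=(s+\|v\|)^{1-\alpha}s^\alpha\big(1+o(1/s)\big)=s+(1-\alpha)\|v\|+o(1).$$

This is impossible because $\alpha<1$. Q.E.D.

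THEOREM 3.4. *Let $n\ge3$, and let the norm in (1.2) be arbitrary. Assume that $F$ is infinitely differentiable near $x^*$ and that its Taylor series at $x^*$ is not zero. Then (C$_\eta$) holds for every $\eta\in(0,1)$ if and only if $F'(x^*)$ is nonsingular.*

*More precisely, let $F'(x^*)$ be singular and let $H$ be the first nonzero Taylor term.*

(a) *If $H'$ is singular at some point where $H\ne0$, then (C$_\eta$) fails for every $\eta\in(0,1)$.*

(b) *Otherwise there is an $\eta<1$ such that every neighborhood of $x^*$ contains a periodic $\eta$-sequence on which $F$ does not vanish.*

*Proof.* Nonsingularity is sufficient by [1] or Theorem 2.4, so only (a) and (b) need proof. Let $m$ be the degree of $H$.

For (a), let $H(w)\ne0$, $H'(w)v=0$ and $\|v\|=1$. By Taylor's theorem there are $c,K>0$ such that, for small $\varepsilon$,

$$\|F(\varepsilon w)\|\ge c\varepsilon^m,\qquad\|F'(\varepsilon w)v\|\le K\varepsilon^m .$$

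If (C$_\eta$) held, the exact Newton step $\varepsilon w\to z$ would exist by Lemma 2.3. Both $\varepsilon w\to z\pm(\eta c/K)v$ would then be $\eta$-steps. Their ends are a fixed distance apart as $\varepsilon\to0$, which contradicts (C$_\eta$).

In case (b) we have $m\ge2$, since a singular nonzero linear $H$ falls under (a). We claim that every component contains the starting point of a strict step that increases $\|H\|$.

Suppose not. By Lemma 3.2, $H$ is a diffeomorphism of $R^n\setminus\{0\}$ and no strict step increases $\|H\|$. Since $H$ is injective, $m$ is odd. So $G=H^{-1}$, with $G(0)=0$, is odd and homogeneous of degree $\alpha=1/m<1$. Choose a linear functional $\xi$ such that $\varphi=\xi\circ G$ has maximum one on the unit sphere. Then $|\xi(z)|\le\|H(z)\|^\alpha$ for all $z$. If $\|r\|<\|y\|$, the point

$$z=G(y)+G'(y)(r-y)=(1-\alpha)G(y)+G'(y)r$$

is the end of a strict step from $G(y)$. Hence $\|H(z)\|\le\|y\|$, and

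$$|(1-\alpha)\varphi(y)+\varphi'(y)r|\le\|y\|^\alpha .$$

Taking the supremum over $r$ gives (3.1), contrary to Lemma 3.3. The claim follows.

In each component $\Omega_i$, choose such a step $x^{(i)}\to z^{(i)}$, scaled so that $\|H(x^{(i)})\|=1<\|H(z^{(i)})\|$. The point $z^{(i)}$ lies in some component $\Omega_j$, and by Lemma 3.1 strict steps lead from it to $x^{(j)}$. As there are finitely many components, we obtain a closed chain of strict steps

$$x_0\to x_1\to\cdots\to x_N=x_0 .$$

Choose $\eta<1$ larger than all its relative residuals. Since $F_\varepsilon\to H$ and $F_\varepsilon'\to H'$ at its points, $\varepsilon x_0\to\cdots\to\varepsilon x_N$ is a closed chain of $\eta$-steps for $F$, on which $F\neq0$, for all small $\varepsilon$. Q.E.D.

Theorem 3.4 turns the theorem of [1] into an equivalence for all analytic systems in three or more unknowns. With Theorem 2.4, it also shows that $0<\eta^*(H)<1$ for every nondegenerate polynomial form of degree $m\ge2$ when $n\ge3$. We know of no earlier converse of this kind. Lawson [7] derives invertibility of the derivative from the existence of a Lipschitz local inverse, whereas here not even injectivity is assumed. The use of coverings follows the proofs of global inverse function theorems (cf. Ortega and Rheinboldt [10, § 5.3]).

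## 4. Forcing terms and the order of a root

In this section we assume no leading form and no smoothness beyond (1) and (2). We show that (Q$_\eta$), for a single $\eta$, limits the order to which $F$ can vanish. Throughout, $n\ge3$ and the norm in (1.2) is Euclidean. The norm $\|\cdot\|_*$ remains arbitrary.

Assume (Q$_\eta$), and let $G$ be the local inverse of $F$ given by Lemma 2.3. Write $y=e^\tau\sigma$ with $|\sigma|=1$. We work in a range $\tau\le\tau_1$ in which $G(y)$ is defined and the inequality of (Q$_\eta$) holds at $x=G(y)$. For a linear functional $\xi$ with $|\xi(x)|\le\|x\|_*$, put

$$N(\tau,\sigma)=\|G(y)\|_*,\qquad M(\tau)=\max_\sigma N(\tau,\sigma),\qquad\varphi(\tau,\sigma)=\xi(G(y)).$$

Let $\nabla$ and dist denote the gradient and the geodesic distance on the unit sphere, and let $\kappa=(\eta^{-2}-1)^{1/2}$.

LEMMA 4.1. *Under these assumptions,*

$$|\varphi-\varphi_\tau|+\eta\big(\varphi_\tau^2+|\nabla\varphi|^2\big)^{1/2}\le N,\tag{4.1}$$

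$$N(\tau',\sigma')<N(\tau,\sigma)\qquad\text{if }\ \tau-\tau'>\kappa\operatorname{dist}(\sigma,\sigma').\tag{4.2}$$

*In particular, $M$ is increasing.*

*Proof.* The $\eta$-steps from $x=G(y)$ end at $z=G(y)+G'(y)(r-y)$, where $|r|\le\eta|y|$. Maximizing $|\xi(z)|$ over $r$ and using $\|z\|_*\le\|x\|_*$ gives (4.1).

For (4.2), join $(\tau,\sigma)$ to $(\tau',\sigma')$ by moving $\tau$ linearly and $\sigma$ along a shortest arc. The velocity makes an angle less than $\arcsin\eta$ with the direction of decreasing $\tau$. So, at a suitable constant speed, it lies within $\eta$ of the unit vector in that direction. This means that $\dot y=r-y$ with $|r|\le\eta|y|$. Thus $x=G(y)$ satisfies $\dot x=z-x$ for an $\eta$-step $x\to z$. By convexity,

$$\|x+h\dot x\|_*\le[1-h(1-t)]\,\|x\|_*\qquad\text{for }0\le h\le1 .$$

Hence $N$ has a negative right derivative along the curve. Q.E.D.

THEOREM 4.2. *Let $n\ge3$, let the norm in (1.2) be Euclidean, and assume (Q$_\eta$). Then there is a $c>0$ such that*

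$$|F(x)|\ge c\,|x-x^*|^\mu\qquad\text{near }x^*\tag{4.3}$$

*in each of the following cases:*

(a) *$\mu=(\pi/\eta)e^{\pi/\eta}$;*

(b) *$\mu>1$ is arbitrary and $\eta\ge\eta_0(\mu)$, where $\eta_0(\mu)<1$ depends on $\mu$ alone.*

*Proof.* It suffices to show that $M(\tau)=O(e^{\tau/\mu})$ as $\tau\to-\infty$.

For (a), let $h=\pi/\eta$ and $\tau\le\tau_1-h$. Choose $\sigma_0$ and $\xi$ with $\varphi(\tau,\sigma_0)=M(\tau)$. By the last claim of Lemma 2.3, there is a $\sigma_1$ with $\varphi(\tau+h,\sigma_1)\le0$. Join $\sigma_0$ to $\sigma_1$ by an arc $\sigma(s)$, $0\le s\le h$, with $|\dot\sigma|\le\eta$, and set

$$w(s)=M(\tau+h)-\varphi(\tau+s,\sigma(s)).$$

By (4.1), $\dot w\le-\varphi_\tau+\eta|\nabla\varphi|\le N-\varphi\le w$. Therefore

$$M(\tau+h)\le w(h)\le e^hw(0)=e^h[M(\tau+h)-M(\tau)].$$

So $M(\tau)\le(1-e^{-h})M(\tau+h)\le e^{-h/\mu}M(\tau+h)$. Iterating gives (a).

For (b), put $\alpha=1/\mu$. We first choose $\eta_0$. For $0\le u\le1$ define

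$$q(u)=(\eta^{-2}-u^2)^{1/2},\qquad a(u)=\frac{1-u}{q(u)},\qquad u_0=1-\frac{\pi\kappa e^{\pi\kappa}}{\eta}.$$

Then $0\le a\le1$ and $ua\le q$. For $\eta$ near one we have $\kappa\le1$ and $0<u_0<1$. The solution of

$$\dot u=-q(u)+\tfrac12(1-\alpha)\,u\,a(u),\qquad u(0)=u_0,\tag{4.4}$$

decreases and reaches zero at time

$$I(\eta)=\int_0^{u_0}\frac{du}{q(u)-\frac12(1-\alpha)\,u\,a(u)} .$$

As $\eta\to1$, we have $u_0\to1$, and the integrand tends to a function strictly larger than $(1-u^2)^{-1/2}$ on $(0,1)$. By Fatou's lemma, $\liminf I(\eta)>\pi/2$. Hence there is an $\eta_0(\mu)<1$ such that, for $\eta\ge\eta_0(\mu)$, we have $\kappa\le1$ and $0<u(s)<1$ on $[0,\pi/2]$.

Let $\eta\ge\eta_0(\mu)$, and suppose that $e^{-\alpha\tau}M(\tau)$ is unbounded. Then there are arbitrarily negative $\tau_0$ at which this function takes its maximum over $[\tau_0,\tau_1]$. Take $\tau_0$ sufficiently negative, move the origin of $\tau$ to $\tau_0$, and divide $N$, $M$ and $\varphi$ by $M(\tau_0)$. This preserves (4.1) and (4.2), and gives

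$$M(0)=1,\qquad M(\tau)\le e^{\alpha\tau}\quad\text{for }0\le\tau\le\pi.\tag{4.5}$$

Choose $\sigma_+$ and $\xi$ with $\varphi(0,\sigma_+)=N(0,\sigma_+)=1$. If $x$ is the corresponding point, then $-x$ has coordinates $(\tau_-,\sigma_-)$ at which $N=1$ and $\varphi=-1$. By (4.2), $|\tau_-|\le\pi\kappa$. By (4.1) and (4.5), $|\varphi_\tau|\le e^{\pi\kappa}/\eta$ for $\tau\le\pi\kappa$. Therefore

$$\varphi(0,\sigma_+)\ge u_0,\qquad-\varphi(0,\sigma_-)\ge u_0.\tag{4.6}$$

For $0\le\tau\le\pi$ put

$$\psi=e^{-\alpha\tau}\varphi,\qquad d=e^{-\alpha\tau}(\varphi_\tau-\varphi),\qquad b=|\nabla\psi| .$$

Then $\psi_\tau=d+(1-\alpha)\psi$. By (4.1) and (4.5), $|d|+\eta[(\psi+d)^2+b^2]^{1/2}\le1$. Since $\eta^{-2}=1+\kappa^2$, it follows that

$$b^2\le\kappa^2+(1-|d|)^2-(\psi+d)^2\le\eta^{-2}-\psi^2-2(1-|\psi|)|d| .$$

Where $0<\psi<1$, the right side is $q^2-2qa|d|$, with $q$ and $a$ evaluated at $\psi$. At such points, therefore,

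$$b\le q(\psi)-a(\psi)|d|.\tag{4.7}$$

Let $\sigma(s)$, $0\le s\le\pi/2$, run at constant speed from $\sigma_+$ to the midpoint $\bar\sigma$ of a shortest arc between $\sigma_+$ and $\sigma_-$. Then $|\dot\sigma|\le1$. With $u$ the solution of (4.4), let

$$\tau(s)=\int_0^sa(u(s'))\,ds'\in[0,\pi/2],\qquad v(s)=\psi(\tau(s),\sigma(s)).$$

Whenever $v(s)=u(s)$, (4.7) gives

$$\dot v\ge a\psi_\tau-b\ge a[d+(1-\alpha)u]-q+a|d|\ge-q+(1-\alpha)ua>\dot u .$$

Since $v(0)\ge u(0)$ by (4.6), we conclude that $v\ge u$ on $[0,\pi/2]$. In particular $\psi(\tau(\pi/2),\bar\sigma)>0$. The same argument applies to $-\psi$, starting from $\sigma_-$ with the same function $\tau(s)$. It gives $\psi(\tau(\pi/2),\bar\sigma)<0$, a contradiction. Q.E.D.

COROLLARY 4.3. *For each $p\in(0,1]$ there is an $\eta_p<1$, depending only on $p$, with the following property. Let $n\ge3$, let the norm in (1.2) be Euclidean, and let $F'$ be Hölder continuous with exponent $p$ at $x^*$. Then the following are equivalent:*

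(a) *$F'(x^*)$ is nonsingular;*

(b) *(Q$_\eta$) holds for every $\eta\in(0,1)$;*

(c) *(Q$_\eta$) holds for $\eta=\eta_p$.*

*Proof.* By [1], (a) implies (b), and (b) trivially implies (c). Take $\eta_p=\eta_0(1+p/2)$. If $F'(0)v=0$ with $v\ne0$, then $|F(\varepsilon v)|=O(\varepsilon^{1+p})$. This is incompatible with (4.3) for $\mu=1+p/2$, so (c) implies (a). Q.E.D.

The smoothness in Corollary 4.3 is that used for the order estimates in [1, § 3], and the constant $\eta_p$ does not depend on the dimension. The device of integrating a refined gradient bound between a maximum and a minimum is borrowed from eigenvalue estimates such as that of Zhong and Yang [16].

## 5. Applications

The threshold of Theorem 2.4 can be found explicitly in several cases. Here and in the appendix, residuals are Euclidean.

Consider first minimizing a smooth function whose Taylor series at $0$ begins with $|x|^4/4$. More generally, let $F$ have the leading form $H(x)=|x|^{m-1}x$ with $m>1$. For $|x|=1$, let $c$ be the component of $u$ along $x$. Then (2.1) gives

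$$|z|^2=\Big(\frac{m-1+c}{m}\Big)^2+|u|^2-c^2 .$$

If $\eta\ge1/(m+1)$, the maximum is attained at $|u|=\eta$ and $c=1/(m+1)$. By rotational symmetry $\Gamma_k=\Gamma_1^k$, so in this range

$$\rho(\eta)^2=\frac{m-1}{m+1}+\eta^2,\qquad\text{and hence}\qquad\eta^*=\sqrt{\frac2{m+1}} .$$

At the quartic minimizer, then, every inexact Newton method with $\eta_k\le0.70$ converges linearly from a full neighborhood. With $\eta_k\equiv0.71$, some sequences escape from arbitrarily close starting points. This is a statement about all admissible steps, and a particular inner solver may avoid the bad ones.

Below the threshold, (Q$_\eta$) holds in the Euclidean norm. Taking $F=H$ and $m=1+p$ therefore shows that $\eta_p\ge\sqrt{2/(2+p)}$ in Corollary 4.3, so $\eta_p$ must tend to one as $p\to0$.

Theorem 2.4 also covers roots at which the Jacobian is unbounded. The mapping $F(x)=x\log(1/|x|)$ has the leading form $H(x)=x$, with $\gamma(\varepsilon)=\varepsilon\log(1/\varepsilon)$. Thus (Q$_\eta$) holds whenever $\eta<t<1$, although $F$ is not Lipschitz continuous at its root.

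## Appendix: Three counterexamples

*The converses fail in the plane.* Identify $R^2$ with the complex numbers, and let $F$ be holomorphic with a zero of order $m\ge2$. Its leading form is a multiple of $x^m$. By (2.1), $\rho(\eta)=\Gamma_1(\eta)=1-(1-\eta)/m$. So (Q$_\eta$) holds for every $\eta<1$, although $F'(x^*)=0$.

*Continuity of $F'$ is not enough.* In any dimension, $F(x)=x/\log(1/|x|)$ is continuously differentiable near $0$, and $F'(0)=0$. Its leading form is the identity, so (Q$_\eta$) holds for every $\eta<1$. Thus the Hölder condition cannot be dropped from Corollary 4.3, and $\mu=1$ cannot be allowed in Theorem 4.2(b).

*The exponent in Theorem 4.2(a) must grow exponentially in $1/\eta$.* Fix $n$ and $m\ge2$, and put

$$\alpha=\frac1m,\qquad L=\frac{\sqrt n}{2}\log 8m,\qquad\eta=\frac1{4L}\le\frac12 .$$

Define $G(e^\tau\sigma)=e^{\alpha\tau}g(\sigma)$, where $g_i(\sigma)=\tanh L\sigma_i$. The mapping $g$ takes the sphere diffeomorphically onto the surface $\sum_i(\operatorname{artanh}x_i)^2=L^2$, which each ray from the origin crosses once, transversally. So $F=G^{-1}$ is a nondegenerate form of degree $m$.

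As in (4.1), every $\eta$-step from $x=g(\sigma)$ satisfies

$$|z_i|\le(1-\alpha)|g_i|+\eta[\alpha+L(1-g_i^2)]\le(1-\alpha)|g_i|+\frac\alpha2+\frac12(1-|g_i|)\le1-\frac\alpha2 .$$

On the other hand,

$$\|x\|_\infty\ge\tanh(L/\sqrt n)\ge1-2e^{-2L/\sqrt n}=1-\frac\alpha4 .$$

By homogeneity, (Q$_\eta$) holds with $\|\cdot\|_*=\|\cdot\|_\infty$. Yet (4.3) requires $\mu\ge m=\frac18\exp\big(1/(2\sqrt n\,\eta)\big)$.
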